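# On Equilibrium in ML Contests: Exchange, Sorting and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contestant hacks a benchmark when competition leads him to raise his score by routine tuning alone. Qiu, Xu and Yu (2025) study this behavior in a contest where privately informed players divide effort between exploration and exploitation. Their main theorem is that a symmetric monotone pure strategy equilibrium exists. Its proof uses a fifteen-case analysis of a derived cost function and Reny's existence theorem. We give a short proof that needs neither. One transfer of effort between two types replaces the case analysis, and a vanishing bonus turns the best response into a continuous map. The only substantial outside results used are the theorems of Helly and Schauder. The same transfer shortens the proof of the threshold characterization of benchmark hacking. We also make explicit the regularity conditions that these results need.

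**Keywords**— contests, benchmark hacking, monotone equilibrium, exchange argument

## 1 Introduction

The host of a machine learning (ML) contest wants better methods but can pay only for better scores. Qiu, Xu and Yu (2025), henceforth QXY, model this conflict with two kinds of effort. *Exploration* is more productive for more capable contestants, while *exploitation* is equally productive for everyone. Their predictions concern a symmetric equilibrium in which more capable contestants build better-fitted models. The existence of such an equilibrium, their Proposition 1, is the main subject of this paper.

A proof has to overcome two obstacles. First, effort is two-dimensional, and a player may use either kind alone or both. QXY pass to an auxiliary game in which players choose fitness directly. They establish increasing differences through a Lagrangian analysis of the three regimes and a table of 81 combinations, fifteen of which survive and must be checked. Second, payoffs need not be concave, so best responses need not be unique or form a convex set. For this they invoke Theorem 4.5 of Reny (2011).

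We handle the first obstacle by an exchange. If a lower type has built the better-fitted model, we pass some of his effort to the higher type until the two can trade fitness levels. Their total cost does not rise. The argument takes no derivatives and never asks which efforts are in use.

For the second obstacle, we pay each player a small bonus proportional to type times fitness. The exchange is then strictly profitable, so all best responses are sorted by type, and almost every type has just one optimal fitness. Schauder's theorem gives an equilibrium, and Helly's theorem removes the bonus. The proof consists of two short lemmas and three steps (Appendices A.1 and A.2).

The exchange also shows that competition weakly raises each kind of effort. From this we recover the benchmark hacking threshold, QXY's Proposition 4.

### 1.1 Literature Review

The model and Propositions 1, 2 and 4 are due to QXY. Their revision (Qiu, Yu and Xu, 2026) assumes strictly concave production and adds results on AI capability and strict separation, which we do not treat. It still obtains existence through the auxiliary game and Reny's theorem. We know of no other proof.

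The general theory of monotone equilibria goes back to Athey (2001), who solves games with finitely many actions and passes to the limit by Helly's theorem. Reny (2011) extends the theory using contractibility and the Eilenberg–Montgomery fixed point theorem. He, Sun and Xu (2025) combine Reny's theorem with a Helly limit of perturbed games. Our limiting step is Athey's, but we use none of these existence theorems. Schauder's theorem was applied to Bayesian games by Meirowitz (2003), under an equicontinuity condition on best responses. Su and Xu (2025) use a contraction under strong concavity. Neither condition is assumed here.

Our other ingredients also have precedents. Moving two points part of the way toward their meet and join is the device of Quah (2007), who uses it for constrained comparative statics, including normality of demand. Strict complementarity sorts all optimal choices (Milgrom and Shannon, 1994), and the resulting almost-everywhere uniqueness is well known (e.g., Bilancini and Boncinelli, 2016). The quantile coupling in Lemma 2 is textbook material. Our contribution is to combine these ideas into a direct proof for this contest.

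Finally, the discontinuity at zero effort treated in Appendix A.3 is familiar from other contests (Wasser, 2010; Haimanko, 2021). So is the discouraging effect of top-heavy prizes on weak contestants (Moldovanu and Sela, 2001), which appears in Example 2.

## 2 Model

**Players and effort.** There are $I\ge2$ players. Their private types are drawn independently from an atomless distribution $F$ with support $\Theta=[\underline\theta,\bar\theta]$. A player chooses exploration $a\ge0$ and exploitation $b\ge0$. Write $z=(a,b)$ and $|z|=a+b$, and order pairs coordinatewise. Type $\theta$ pays $c(|z|)$ and obtains *fitness*

$$\mu(z,\theta)=\nu(a,\theta)+\xi(b).$$

The functions $\nu,\xi,c$ are twice differentiable and vanish at zero effort. Both $\nu(\cdot,\theta)$ and $\xi$ are strictly increasing and concave, and $c$ is non-decreasing and convex. Write $\nu_a=\partial\nu/\partial a$.

**Assumption 1** (Supermodularity). $\partial^2\nu/\partial a\,\partial\theta>0$.

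In particular, $\mu(z,\theta)$ is non-decreasing in $\theta$.

**Performance and prizes.** Fitness $x$ yields a *performance* drawn, independently across players, from an atomless distribution $H_x$ with mean $x$.

**Assumption 2** (FOSD). If $y>x$, then $H_y(s)\le H_x(s)$ for all $s$.

QXY rule out ties, but they also take performance to be non-negative, which forces $H_0$ to be the point mass at zero. We cover both readings by allowing this one exception to atomlessness, with ties broken uniformly.

The player ranked $k$th wins $R_k$, where $R_1\ge\dots\ge R_I\ge0$. Each player also receives his own performance as a private gain.

**Equilibrium.** Let $g(x,m)$ be the expected prize from fitness $x$ when every rival follows the fitness schedule $m:\Theta\to\mathbb R_+$. The expected payoff of type $\theta$ is

$$u(z,\theta,m)=g(\mu(z,\theta),m)+\mu(z,\theta)-c(|z|).$$

A *symmetric pure strategy equilibrium* is a measurable map $z^*=(a^*,b^*)$, with fitness schedule $\mu^*(\theta)=\mu(z^*(\theta),\theta)$, such that $z^*(\theta)$ maximizes $u(\cdot,\theta,\mu^*)$ for every $\theta$.

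**Finite effort.** QXY's proof takes optimal choices to be bounded. Convexity of $c$ does not ensure this: if $\nu=\theta a$, $c(e)=e$ and $\Theta=[2,3]$, no type has a best response. We therefore state the condition, and maintain it except in Lemma 3:

$$\mu(z,\bar\theta)-c(|z|)\to-\infty\quad\text{as }|z|\to\infty.\tag{F}$$

No generality is lost. If (F) fails in QXY's model, then either no symmetric equilibrium exists or all prizes are equal. Lemma 3 proves this and settles the case of equal prizes.

## 3 Equilibrium Existence

**Proposition 1.** *Under Assumptions 1 and 2, the contest has a symmetric pure strategy equilibrium whose fitness $\mu^*(\theta)$ is non-decreasing in $\theta$.*

The proof is in Appendix A. Lemma 1 is the exchange described in the introduction, and Lemma 2 shows that the expected prize is continuous.

The exchange alone gives only a weak inequality. Types who only exploit have identical payoffs, so a whole interval of them may share several best responses. The bonus breaks these ties, which lets us work with a best response function in place of a correspondence.

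## 4 The Baseline

Without prizes, type $\theta$ maximizes $\mu(z,\theta)-c(|z|)$. Denote the solution by $z^\dagger(\theta)=(a^\dagger(\theta),b^\dagger(\theta))$ and its fitness by $\mu^\dagger(\theta)$.

**Assumption 3.** $\xi'(0)>c'(0)$, and each type's baseline solution is unique.

Uniqueness is implicit in QXY, who define hacking by comparison with this solution. We place all thresholds in $\Theta$, so their conditions as $\theta\to\pm\infty$ are not needed. Some of the ranges below may be empty.

**Proposition 2.** *Under Assumptions 1 and 3, $z^\dagger(\theta)\ne0$ for all $\theta$. There are thresholds $\theta_1^\dagger\le\theta_2^\dagger$ such that types below $\theta_1^\dagger$ only exploit, types strictly between the thresholds use both efforts, and types above $\theta_2^\dagger$ only explore.*

## 5 Contest Rewards and Incentives

Strict comparisons with the baseline require prizes to matter at the margin. The following condition is not stated in QXY. Normal, Gumbel and exponential performance all satisfy its second part.

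**Assumption 4.** $R_1>R_I$, and $\partial H_x(s)/\partial x$ exists and is negative for all $x,s>0$.

**Proposition 3.** *Under Assumptions 1–3, every symmetric equilibrium satisfies $z^*(\theta)\ge z^\dagger(\theta)$ for all $\theta$. If Assumption 4 also holds, then $\mu^*(\theta)>\mu^\dagger(\theta)$.*

The last assertion is QXY's Corollary 1. Without Assumption 4 it can fail even when prizes are unequal (Example 1). QXY derive it from their Proposition 3, which says that more skewed prizes raise every type's equilibrium fitness. Their argument holds the rivals' strategies fixed, and Example 2 shows that the conclusion can fail once rivals adjust. Our proof does not use that claim.

## 6 Benchmark Hacking

Following QXY, type $\theta$ engages in *benchmark hacking* if $a^*(\theta)\le a^\dagger(\theta)$ and $b^*(\theta)>b^\dagger(\theta)$.

**Proposition 4.** *Under Assumptions 1–3, every symmetric monotone equilibrium has a threshold $\theta_1^*\le\theta_1^\dagger$ such that types above it explore, and:*

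1. *If $\theta<\theta_1^*$, then $a^*=a^\dagger=0$ and $b^*\ge b^\dagger>0$. Under Assumption 4, $b^*>b^\dagger$.*
2. *If $\theta_1^*<\theta<\theta_1^\dagger$, then $a^*>a^\dagger=0$ and $b^*>b^\dagger>0$.*
3. *If $\theta_1^\dagger<\theta<\theta_2^\dagger$, then $a^*\ge a^\dagger>0$ and $b^*\ge b^\dagger>0$. Both efforts rise strictly if Assumption 4 holds and $\nu(\cdot,\theta)$ and $\xi$ are strictly concave.*

**Corollary 1.** *Under Assumptions 1–4, every type below $\theta_1^*$ engages in benchmark hacking. If $\xi$ is strictly concave, no type above $\theta_1^*$ does.*

QXY's own examples show why strict concavity appears. In their Example 3, $\nu$ is linear in effort and middle types have $b^*=b^\dagger$. In their Example 4, $\xi$ is linear and middle types hack.

## 7 Conclusion

Two types whose fitness levels are out of order can trade them at no extra total cost. With continuity and two classical theorems, this fact yields a symmetric monotone equilibrium. Applied to two copies of one type, it also compares the contest with the baseline. The exchange works coordinate by coordinate, so the existence argument extends to any finite number of additively separable efforts.

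## A Equilibrium Existence

We use two classical theorems.

- **Helly.** A uniformly bounded sequence of non-decreasing functions on a compact interval has a subsequence that converges at every point.
- **Schauder.** A continuous map from a nonempty compact convex subset of a normed space into itself has a fixed point.

Until Appendix A.3, every $H_x$ is atomless.

### A.1 Exchange and continuity

**Lemma 1** (Exchange). *Let $\theta\le\theta'$, and suppose that $y=\mu(z,\theta)$ is at least $x=\mu(z',\theta')$. Then there are effort pairs $w,w'$ with $w\le z$ and $|w'|\le|z|$ such that*

$$\mu(w,\theta)=x,\qquad\mu(w',\theta')=y,\qquad c(|w|)+c(|w'|)\le c(|z|)+c(|z'|).$$

*Proof.* Let $d=(z-z')^+$, taken coordinatewise. Since $z'+d\ge z$, we have $\mu(z'+d,\theta')\ge\mu(z,\theta')\ge y$. Hence $\mu(z'+td,\theta')=y$ for some $t\in[0,1]$.

Transfer $td$ from type $\theta$ to type $\theta'$. In each coordinate where $d$ is positive, $z-td$ is at least $z'$. By concavity and Assumption 1, the giver therefore loses no more fitness than the receiver gains:

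$$\mu(z,\theta)-\mu(z-td,\theta)\le\mu(z'+td,\theta')-\mu(z',\theta')=y-x.$$

So $z-td$ can be scaled down to a pair $w$ with $\mu(w,\theta)=x$. Of $z$ and $z'+td$, take the one with the smaller total and scale it down to a pair $w'$ with $\mu(w',\theta')=y$. Then

$$|w|,|w'|\le|z|\qquad\text{and}\qquad|w|-|z'|\le|z|-|w'|.$$

If $|w|\le|z'|$, the cost inequality holds because $c$ is non-decreasing. Otherwise the interval $[|z'|,|w|]$ is no longer than $[|w'|,|z|]$ and ends no further right, so the convex non-decreasing function $c$ rises no more over it. □

**Lemma 2.** *The expected prize $g(x,m)$ is non-decreasing in $x$. It is jointly continuous when schedules carry the $L^1(F)$ norm.*

*Proof.* Let $Q(x,\cdot)$ be the quantile function of $H_x$. Generate the player's performance as $Q(x,U_1)$ and rival $j$'s as $Q(m(\theta_j),U_j)$, where the $U_j$ are uniform on $(0,1)$ and independent of each other and of the types. By Assumption 2, $Q$ is non-decreasing in $x$. This proves the first claim. Because $H_x$ has mean $x$, it also gives

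$$\mathbb E\,|Q(x,U_j)-Q(y,U_j)|=|x-y|.$$

Thus, if $(x_n,m_n)\to(x,m)$, all performances converge in $L^1$. At the limit the player almost surely ties with nobody, so his rank equals his limiting rank with probability tending to one. Hence $g(x_n,m_n)\to g(x,m)$. □

### A.2 Existence of a symmetric monotone equilibrium

*Proof of Proposition 1.* By (F), there is $N>0$ such that every pair with $|z|>N$ gives every type a negative payoff, whatever his prize. Zero effort does better, so we may restrict choices to the compact set $Z=\{z\ge0:|z|\le N\}$.

Let $K\subset L^1(F)$ be the set of non-decreasing functions from $\Theta$ to $[0,\max_Z\mu(\cdot,\bar\theta)]$. It is convex, and it is compact by Helly's theorem and bounded convergence.

For $\varepsilon\ge0$ and $m\in K$, let $X_\varepsilon(\theta,m)$ be the set of fitness levels of the pairs that solve

$$\max_{z\in Z}\;u(z,\theta,m)+\varepsilon\theta\,\mu(z,\theta).$$

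By Lemma 2 the objective is continuous in $(z,\varepsilon,m)$. Since $Z$ is compact, $X_\varepsilon(\theta,m)$ is nonempty and compact, and

$$x_n\in X_{\varepsilon_n}(\theta,m_n),\quad(x_n,\varepsilon_n,m_n)\to(x,\varepsilon,m)\quad\Longrightarrow\quad x\in X_\varepsilon(\theta,m).\tag{1}$$

**Step 1. Sorting.** Fix $\varepsilon>0$. For $\theta<\theta'$,

$$\max X_\varepsilon(\theta,m)\le\min X_\varepsilon(\theta',m).\tag{2}$$

Otherwise type $\theta$ has an optimal fitness $y$ above an optimal fitness $x$ of type $\theta'$. Let them trade by Lemma 1. The new pairs lie in $Z$. The sum of their expected prizes and private gains is unchanged, total cost does not rise, and the total bonus rises by $\varepsilon(\theta'-\theta)(y-x)>0$. One of the two types is then strictly better off, a contradiction.

**Step 2. A fixed point.** Put $B(m)(\theta)=\max X_\varepsilon(\theta,m)$. By (2), $B$ maps $K$ into $K$. Also by (2), the open intervals $(\min X_\varepsilon(\theta,m),\max X_\varepsilon(\theta,m))$ are disjoint for distinct types. So $X_\varepsilon(\theta,m)$ is a single point for all but countably many $\theta$.

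If $m_n\to m$, then (1) gives $B(m_n)(\theta)\to B(m)(\theta)$ at each such $\theta$. Since $F$ is atomless, bounded convergence shows that $B$ is continuous. By Schauder's theorem, $B(m)=m$ almost everywhere for some $m\in K$. Changing $m$ on a null set does not affect $g$, so the non-decreasing function $m_\varepsilon=B(m)$ satisfies

$$m_\varepsilon(\theta)\in X_\varepsilon(\theta,m_\varepsilon)\quad\text{for every }\theta.$$

**Step 3. Removing the bonus.** By Helly's theorem, along some sequence $\varepsilon_n\downarrow0$ the functions $m_{\varepsilon_n}$ converge everywhere, and hence in $L^1(F)$, to a non-decreasing $\mu^*$. By (1), $\mu^*(\theta)\in X_0(\theta,\mu^*)$ for every $\theta$. Let each type attain $\mu^*(\theta)$ with the least total effort.[^1] This is the required equilibrium. □

[^1]: Break ties by the least $a$. This choice is Borel in fitness and type. Indeed, the least total effort is lower semicontinuous, as is the least total effort subject to $a\le r$, and the chosen $a$ is at most $r$ exactly when the two agree.

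### A.3 Boundary cases

This subsection treats two cases that the original proof passes over.

**A point mass at zero.** Suppose $H_0$ is the point mass at zero, so that positive fitness gives positive performance almost surely. If $R_1=R_I$, then $g$ is constant and nothing changes. Let $R_1>R_I$. The proof of Lemma 2 still gives monotonicity. It gives continuity at $(x,m)$ whenever $x>0$ or $m>0$ almost everywhere.

For small $\varepsilon>0$, add the constraint $\mu(z,\theta)\ge\varepsilon$ to the problem with bonus $\varepsilon$. Trading fitness levels respects this constraint, so Steps 1 and 2 apply. Take a pointwise limit $m_{\varepsilon_n}\to\mu^*$ as before. It suffices to show that $\mu^*>0$ almost everywhere. Step 3 then goes through, because each nonzero deviation in $Z$ is feasible for large $n$, and the zero deviation follows by continuity.

Suppose instead that $\mu^*=0$ with probability $q>0$, so that $\mu^*(\underline\theta)=0$. Let $A$ be the event that $\mu^*$ vanishes at every rival's type. Under $m_{\varepsilon_n}$, type $\underline\theta$ has the lowest fitness. His expected prize given $A$ is therefore at most the average prize $\bar R<R_1$.

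For large $n$, a deviation to a fixed $z\ne0$ raises his fitness. It does not lower his expected prize outside $A$, and his expected prize given $A$ tends to $R_1$. The lower limit of his gain is thus at least $q^{I-1}(R_1-\bar R)-c(|z|)$. This is positive for small $z$, a contradiction. □

**Lemma 3** (Failure of (F)). *Let Assumptions 1 and 2 hold, and let all atomless $H_x$ have the same interval $S$ as support, as in QXY. Suppose (F) fails. If $R_1>R_I$, there is no symmetric equilibrium. If $R_1=R_I$ and an equilibrium exists, then a symmetric monotone one exists.*

*Proof.* Let $v(z)=\mu(z,\bar\theta)-c(|z|)$. Choose $z_n$ with $|z_n|\to\infty$, $v(z_n)$ bounded below, and $z_n/|z_n|\to d$. Apply concavity of $v$ to $z$ and $z_n$, with weight $1/|z_n|$ on $z_n$. In the limit, $v(z+d)\ge v(z)$ for every $z$.

Suppose $R_1>R_I$ and $m$ is the schedule of a symmetric equilibrium. Let $T_k$ be the $k$th highest performance among the rivals. For $x>0$,

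$$g(x,m)=R_I+\sum_{k=1}^{I-1}(R_k-R_{k+1})\,\mathbb E[1-H_x(T_k)].\tag{3}$$

If $H_0$ is a point mass, $m$ cannot vanish almost everywhere, since a tiny effort would then win $R_1$. So in all cases each $T_k$ falls in any open subinterval of $S$ with positive probability. For $0<x<y$, the continuous function $H_x-H_y\ge0$ is positive on some such subinterval, because the means differ. By (3), $g$ is strictly increasing in fitness. Type $\bar\theta$ then strictly prefers $z+d$ to $z$ for every $z$, a contradiction.

Suppose $R_1=R_I$ and an equilibrium exists. Then every type has a baseline solution, so $c\not\equiv0$ and hence $c(e)\to\infty$. A type's solutions with bounded fitness have bounded cost, and so bounded effort. Each type therefore has a least optimal fitness $m(\theta)$. If $\theta<\theta'$ and $m(\theta)>m(\theta')$, the trade in Lemma 1 leaves both types at an optimum, contradicting the minimality of $m(\theta)$. So $m$ is non-decreasing. □

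## B Baseline

*Proof of Proposition 2.* The objective is concave. A pair is therefore optimal exactly when both marginal products are at most $c'(|z|)$, with equality for each effort in use. Since $\xi'(0)>c'(0)$, zero is not optimal.

Let $b_0>0$ maximize $\xi-c$. By uniqueness, a type only exploits exactly when $(0,b_0)$ is optimal, that is, when

$$\nu_a(0,\theta)\le\xi'(b_0).\tag{4}$$

These types form a lower interval of $\Theta$. Let $\theta_1^\dagger$ be its supremum, or $\underline\theta$ if it is empty. Below $\theta_1^\dagger$, inequality (4) is strict.

Next suppose that $\theta$ chooses $(a,0)$ and that $\theta'>\theta$ chooses $(a',b')$ with $b'>0$. Then

$$\nu_a(a',\theta')\le\xi'(b')\le\xi'(0)\le c'(a)=\nu_a(a,\theta)<\nu_a(a,\theta').$$

Thus $a'>a$ and $c'(a')\ge\xi'(0)$. So $(a',0)$ is at least as good as $(a',b')$, contradicting uniqueness. The types who only explore therefore form an upper interval, disjoint from the first. Let $\theta_2^\dagger$ be its infimum, or $\bar\theta$ if it is empty. □

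## C Contest Rewards and Incentives

*Proof of Proposition 3.* Fix $\theta$. If $\mu^*<\mu^\dagger$, switching to $z^\dagger$ would strictly raise the baseline payoff without lowering the expected prize. So $\mu^*\ge\mu^\dagger$.

Apply Lemma 1 with $\theta'=\theta$, $z=z^*$ and $z'=z^\dagger$. The pair $w'$ has fitness $\mu^*$, so it costs at least as much as $z^*$. Hence $w$, which has fitness $\mu^\dagger$, costs no more than $z^\dagger$. By uniqueness, $z^\dagger=w\le z^*$.

Now add Assumption 4. Every rival has positive fitness, so $\Pr[T_k>0]>0$ for each $k$. By (3) and Fatou's lemma, $g(\cdot,\mu^*)$ has a positive lower right derivative at every $x>0$. Along the path $(1+t)z^\dagger$, the baseline payoff has derivative zero at $t=0$, while fitness has a positive derivative. So $z^\dagger$ is not optimal in the contest. Since $z^*\ge z^\dagger$ and $z^*\ne z^\dagger$, we get $\mu^*>\mu^\dagger$. □

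## D Benchmark Hacking

At an optimum, with or without prizes, shifting effort between the two activities cannot raise fitness. Hence

$$a>0\ \Rightarrow\ \nu_a(a,\theta)\ge\xi'(b),\qquad b>0\ \Rightarrow\ \xi'(b)\ge\nu_a(a,\theta).\tag{5}$$

*Proof of Proposition 4.* We find the threshold by comparing marginal products, as QXY do. Suppose type $\theta$ plays $(0,b)$, where $b>0$ by Propositions 2 and 3. Suppose a type $\theta'<\theta$ plays $(a',b')$ with $a'>0$. Monotonicity of fitness gives $b'\le b$, so (5) yields the contradiction

$$\xi'(b)\ge\nu_a(0,\theta)>\nu_a(a',\theta')\ge\xi'(b')\ge\xi'(b).$$

The types with $a^*=0$ therefore form a lower interval. Let $\theta_1^*$ be its supremum, or $\underline\theta$ if it is empty. Propositions 2 and 3 now give $\theta_1^*\le\theta_1^\dagger$, part 1, and the first sentence of part 3.

In part 2, $a^*>0$. By (5) and the strict form of (4),

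$$\xi'(b^*)\le\nu_a(a^*,\theta)\le\nu_a(0,\theta)<\xi'(b^\dagger),$$

so $b^*>b^\dagger$.

In part 3, (5) gives $\nu_a=\xi'$ at both $z^*$ and $z^\dagger$. Under strict concavity, one effort rises strictly if and only if the other does. Under Assumption 4, at least one does. □

*Proof of Corollary 1.* The first claim is part 1. If a type above $\theta_1^*$ hacks, Proposition 3 gives $a^\dagger=a^*>0$, while $b^*>b^\dagger$. Then (5) gives $\xi'(b^*)\ge\nu_a(a^*,\theta)\ge\xi'(b^\dagger)$, contradicting strict concavity. □

## E Examples

Both examples use $\nu=\theta a$, $\xi(b)=\log(1+b)$ and $c(e)=e^2/2$.

**Example 1** (Prizes that induce no hacking). Let $\Theta=[\frac14,\frac12]$ and $0<R_1-R_I\le\frac14$. Every type's baseline choice is $(0,b_0)$, where $b_0=\xi'(b_0)=(\sqrt5-1)/2$. Put $x_0=\xi(b_0)$. By concavity, fitness $x_0+t$ with $t>0$ requires total effort at least $b_0+t/b_0$. It therefore lowers the baseline payoff by at least $t^2/(2b_0^2)>t^2$.

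Let $E$ be a unit exponential variable and $U$ an independent uniform variable on $(0,1)$. With $\tau=\min\{\frac12,(x-x_0)^+\}$, let performance at fitness $x$ be

$$(x-\tau)E+\frac{\mathbf 1[U\le\tau^2]}{2\sqrt U}.$$

This has mean $x$ and is non-decreasing in $x$. For $x>0$ it has a bounded density and support $\mathbb R_+$, as QXY require.

Moving from $x_0$ to $x_0+t$ changes performance with probability at most $4t^2$, so it adds at most $t^2$ to the expected prize. Every type thus keeps his baseline choice. All types only exploit, and none hacks.

**Example 2** (More skewed prizes can lower fitness). Take two players, $\Theta=[1,2]$, and prizes $(R,0)$ with $R\in\{1,2\}$. Let performance be fitness plus centered standard Gumbel noise, one of the families that QXY list. Fitness $x$ then beats fitness $y$ with probability $\Lambda(x-y)$, where $\Lambda(t)=1/(1+e^{-t})$.

By (5) nobody exploits, so fitness $x$ costs $x^2/(2\theta^2)$. Every symmetric equilibrium satisfies the first-order condition

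$$\mu^*(\theta)=\theta^2\Big(1+R\int\Lambda'\big(\mu^*(\theta)-\mu^*(t)\big)\,dF(t)\Big).$$

Here $0<\Lambda'\le\frac14$ and $R\theta^2|\Lambda''|\le\frac45$. So $\mu^*$ is bounded and Lipschitz, uniformly in $F$.

Let $F$ approach the point mass at $2$ through distributions with bounded densities and full support. Then $\mu^*(2)\to4+R$, and every limit point $x$ of $\mu^*(1)$ solves

$$x=1+R\,\Lambda'(4+R-x).$$

In particular $1\le x\le\frac32$. For $R=1$, this gives $x\ge1+\Lambda'(4)>1.017$. For $R=2$, the bound $\Lambda'(t)\le e^{-t}$ gives first $x\le1+2e^{-4.5}<1.03$ and then $x\le1+2e^{-4.97}<1.014$. Hence, when $F$ is concentrated enough near $2$, types near $1$ choose strictly lower fitness under the more skewed prizes $(2,0)$ than under $(1,0)$.
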